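# Word Embeddings Recover the Semantic Metric without Knowing the Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Word embedding has been explained as metric recovery: text is a random walk on a latent semantic space, and the embedding estimates distances in that space. The known argument needs log co-occurrences to be quadratic in distance, which fails for the windows used in practice. We determine what the optimum of softmax skip-gram with tied vectors recovers without this assumption. The semantic space is any closed Riemannian manifold, the window is arbitrary, and the link from distance to transition probability is unknown, smooth and exponentially decaying. We prove a dichotomy: either the model can fit the local co-occurrence law exactly, or its optimum recovers the metric. Every sub-Gaussian link gives local metric recovery, and the Gaussian tail exponent cannot be lowered. The optimum absorbs the unknown link in short-wavelength wrinkles. For generic links, the rescaled optimum approaches an isometric immersion of the whole manifold. For $n$ words, polylogarithmic dimension and $n\,\mathrm{polylog}\,n$ tokens suffice.

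## 1 Introduction

Word vectors are trained to predict nearby words (Mikolov et al., 2013), yet they are used as coordinates in a space of meanings. Hashimoto, Alvarez-Melis and Jaakkola (2016) proposed an explanation. Words are points of a latent semantic space, a corpus is a random walk among them, and an embedding algorithm estimates the latent metric. The function linking distance to transition probability is unknown and only assumed sub-Gaussian. They remove it by counting co-occurrences at one very long lag, where log counts become quadratic in distance. They then show that the true coordinates nearly optimize the `word2vec` objective.

Practical windows are short and pool several lags. We will see that for the uniform window of length five used in their experiments, a quadratic is not the best fit for any link. An embedding with spare dimensions then moves away from the true coordinates, and the question is whether the metric survives.

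Other work leaves this question open. Levy and Goldberg (2014), Arora et al. (2016) and Zimmermann et al. (2021) study settings in which the model fits the data exactly or nearly so. Vock et al. (2026) characterize when an exact fit exists. Davison and Austern (2023) obtain limits of learned inner products for graphon models. Karkada et al. (2026) derive Fourier structure from a spectral description of word embedding, and Chen et al. (2026) argue for local isometry from a surrogate loss. For the related neighbor embedding objectives, Calder et al. (2026) compute the continuum energy of fixed smooth maps. Such a calculation cannot locate our optimum, which oscillates at the scale of a single step.

This paper makes four contributions:

- We attach to each link and window a *distance profile*, the solution of an obstacle problem in Fourier space. Every near-optimal embedding learns this profile (Lemma 2 and Theorem 5).
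- We prove that the profile grows quadratically whenever the model cannot fit the co-occurrence law. With the exact case, this characterizes the links that give quadratic growth and includes all sub-Gaussian ones (Theorem 3).
- When the fit is inexact, we prove that embedding distances are proportional to geodesic distances far beyond the scale of co-occurrence (Theorem 6).
- For every window and an open dense set of links, we prove that the rescaled optimum approaches an isometric immersion (Proposition 4 and Corollary 7).

## 2 Random walks and word vectors

### 2.1 Random walk model

The semantic space $M$ is a smooth compact connected Riemannian manifold without boundary, with dimension $d\ge1$ and geodesic distance $\rho$. Flat tori give the locally Euclidean case. Words $x_1,\dots,x_n$ are drawn independently from a smooth positive density $p$, and $\rho_{ij}=\rho(x_i,x_j)$. For a radial function $u$ on $\mathbb R^d$, we write $u(r)$ for its value at radius $r$ and $\hat u(s)$ for its Fourier transform at radius $s$.

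**Definition 1** (Link and window). *A link is a radial Schwartz probability density $h$ on $\mathbb R^d$ with $h(0)>0$ and $h(r)=O(e^{-cr})$ for some $c>0$. It is sub-Gaussian if $h(r)=O(e^{-cr^2})$. A window is a probability vector $(w_1,\dots,w_T)$. Their co-occurrence kernel is $\kappa=\sum_l w_l\,h^{*l}$.*

The walk moves from $i$ to $j$ with probability proportional to $h(\rho_{ij}/\varepsilon)$, with $j=i$ allowed. The corpus consists of $m$ independent stationary sentences of a fixed length greater than $T$. For each lag $l$, take the symmetrized empirical distribution of word pairs $l$ positions apart. Let $C_{ij}$ be the $w$-average of these distributions.

### 2.2 The embedding objective

For $f_1,\dots,f_n\in\mathbb R^D$, define

$$\mathcal L(f)=\inf_{b\in\mathbb R^n}\ -\sum_{i,j}C_{ij}\log\frac{\exp(-\frac12|f_i-f_j|^2+b_j)}{\sum_l\exp(-\frac12|f_i-f_l|^2+b_l)} .$$

This is the skip-gram objective of Hashimoto et al. (2016, Section 5.1) with word and context vectors tied. It is also the Poisson limit of their metric regression. It uses no knowledge of $M$, $d$, $p$, $h$ or $\varepsilon$. For $D\ge n$, minimizing it is a convex problem in the Gram matrix.

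A *$\gamma$-minimizer* is any $f$ with $\mathcal L(f)\le\inf\mathcal L+\gamma$. We let $n\to\infty$, with $\varepsilon,m,D,\gamma$ depending on $n$, and put

$$\eta=\varepsilon^4+\Big(\frac{\log n}{n\varepsilon^d}\Big)^{\frac1{d+2}}+\Big(\frac{n\log^3n}{m}\Big)^{\frac12},\qquad \delta=\varepsilon^2+\frac1D+\eta\log n+\gamma .$$

Our standing assumption is $\delta\to0$. Constants in $O$, $\lesssim$ and $\asymp$ depend only on $M,p,h,w$ and the sentence length, unless a subscript says otherwise.

## 3 The distance profile of a link

### 3.1 The best invariant fit

At scale $\varepsilon$, the manifold looks like $\mathbb R^d$ and co-occurring words differ by a displacement with law $\kappa$. We therefore first look for the best embedding of $\mathbb R^d$ whose distances are invariant under rigid motions.

Let $\Omega(r)=\mathbb E\cos(r\theta_1)$, with $\theta$ uniform on the unit sphere. Set

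$$\Lambda_s(z)=\frac{1-\Omega(s|z|)}{s^2},\qquad \Lambda_0(z)=\frac{|z|^2}{2d},$$

so that $0\le\Lambda_s\le\Lambda_0$. A *screw function* (Schoenberg, 1938; von Neumann and Schoenberg, 1941) is

$$\psi(z)=\int\Lambda_s(z)\,\nu(ds)=\frac a2|z|^2+\int_{s>0}\big(1-\Omega(s|z|)\big)\,\mu(ds), \tag{1}$$

where $\nu$ is a finite measure on $[0,\infty)$, $a=\nu(\{0\})/d$ and $\mu=s^{-2}\nu$. It is half the squared distance of an embedding made of a linear part of slope $\sqrt a$ and sinusoidal *wrinkles* with spectrum $\mu$. By dominated convergence, $2\psi(r)/r^2\to a$ as $r\to\infty$. So the embedding reproduces large distances up to scale exactly when $a>0$.

The softmax loss of such an embedding is

$$\Phi(\psi)=\int\kappa\psi+\log\int e^{-\psi}.$$

**Lemma 2** (Optimal profile). *$\Phi$ has a unique minimizer $\psi$ among screw functions, and its measure $\nu$ has moments of all orders. Let $q$ be the probability density proportional to $e^{-\psi}$. The minimizer is characterized by*

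$$\beta(s):=\int(\kappa-q)\Lambda_s\ge0\ \text{ for all }s\ge0,\qquad \beta=0\ \text{ on }\operatorname{supp}\nu. \tag{2}$$

The proof is in Appendix A. From now on $\psi,q,\nu,\mu,a$ refer to this minimizer. We write

$$\alpha(s)=s^2\beta(s)=\hat q(s)-\hat\kappa(s).$$

Thus $\hat q$ lies above the obstacle $\hat\kappa$, and wrinkles occur only at frequencies where the two touch.

### 3.2 Misfit forces a linear part

For a given window, call the link *exact* if $q=\kappa$, and *inexact* otherwise. By Gibbs' inequality, it is exact precisely when $\log(\kappa(0)/\kappa)$ is a screw function.

**Theorem 3** (Dichotomy).

1. *If the link is inexact, then $a>0$ and $\psi(r)=ar^2/2+O(1)$. Moreover, there are $s_0>0$ and an integer $k\ge1$ such that $\nu((0,s_0])=0$ and $\alpha(s)\asymp s^{2k+2}$ on $[0,s_0]$.*
2. *If the link is exact, then $a>0$ if and only if $\kappa$ is sub-Gaussian.*

*In particular, $a>0$ for every sub-Gaussian link and every window.*

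*Proof.* Suppose $q\ne\kappa$. A radial law is determined by its first coordinate, and a law with exponential tails is determined by its moments. So there is a least $l\ge1$ with $\int qz_1^{2l}\ne\int\kappa z_1^{2l}$, where the left side may be infinite.

The remainder $(-1)^l\big(\cos y-\sum_{i<l}(-y^2)^i/(2i)!\big)$ lies in $[0,y^{2l}/(2l)!]$ and is asymptotic to the upper endpoint as $y\to0$. Dominated convergence, or Fatou's lemma for an infinite moment, gives

$$\lim_{s\to0}\ (2l)!\,\frac{\alpha(s)}{s^{2l}}=(-1)^l\Big(\int qz_1^{2l}-\int\kappa z_1^{2l}\Big)\neq0. \tag{3}$$

Since $\alpha\ge0$, it is positive on some interval $(0,s_0]$. By (2), $\nu$ has no mass there. Hence $\mu$ is finite and the wrinkle term in (1) is bounded. As $e^{-\psi}$ is integrable, $a>0$. Now $q$ has all moments, so the limit (3) is finite. Also $\beta(0)=0$, so the second moments agree and $l\ge2$. Take $k=l-1$.

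If $q=\kappa$, then $a=\lim_{r\to\infty}-2r^{-2}\log\kappa(r)$, which proves part 2. Finally, convolutions and finite mixtures of sub-Gaussian densities are sub-Gaussian. □

Call the link *regular* if it is inexact with $k=1$. By (3), this is equivalent to $\int qz_1^4>\int\kappa z_1^4$.

**Proposition 4** (Genericity). *For every window, the regular links are open and dense among all links in the Schwartz topology.*

The proof is in Appendix A.

### 3.3 Examples

**Compactly supported links.** These are inexact for every window, because $q>0$ everywhere. Log co-occurrences equal $-\infty$ beyond a fixed multiple of $\varepsilon$, yet the profile is quadratic up to a bounded term.

**The Gaussian link.** It is inexact as soon as the window pools two lags. Otherwise $\kappa/\kappa(0)$, restricted to a line, would be an entire infinitely divisible characteristic function. Such a function has no complex zeros (Lukacs, 1970). But a finite sum of two or more Gaussians of distinct widths has zeros, by Hadamard's factorization theorem.

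**Uniform windows.** If $w_l=1/T$ with $T\ge5$, then $\psi$ is not quadratic for any link. If it were, $q$ would be Gaussian with the variance of $\kappa$, and $\alpha\ge0$ would force $\int\kappa z_1^4\le3(\int\kappa z_1^2)^2$. Let $v=\int hz_1^2$ and let $l$ be uniform on $\{1,\dots,T\}$. Since $\int hz_1^4>v^2$,

$$\int\kappa z_1^4-3\Big(\int\kappa z_1^2\Big)^2>v^2\,(3\operatorname{Var}l-2\,\mathbb El)=\frac{v^2(T+1)(T-5)}4\ge0 .$$

**Tails heavier than Gaussian.** Take $T=1$ and $h\propto\exp(-(1+r^2)^\lambda)$ with $\frac12\le\lambda<1$. The function

$$(1+r^2)^\lambda-1=\frac{\lambda}{\Gamma(1-\lambda)}\int_0^\infty(1-e^{-tr^2})\,e^{-t}t^{-1-\lambda}\,dt$$

is a screw function. So this link is exact and $a=0$. The exponent 2 in the sub-Gaussian hypothesis therefore cannot be lowered.

## 4 Recovering semantic distances

The following statements hold on an event of probability tending to one, uniformly over all $\gamma$-minimizers $f$. The first identifies what is learned at the scale of co-occurrence.

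**Theorem 5** (The learned profile). *For every link and window, there are offsets $c_1,\dots,c_n$ such that, for each fixed $R>0$,*

$$\operatorname*{mean}_{\rho_{ij}\le R\varepsilon}\ \Big|\tfrac12|f_i-f_j|^2-c_i-c_j-\psi(\rho_{ij}/\varepsilon)\Big|\to0 .$$

Hashimoto et al. (2016) also define recovery up to per-word offsets. In that sense, Theorems 3 and 5 give local recovery for every sub-Gaussian link, with a relative error that vanishes as $n\to\infty$ and then $R\to\infty$. For the last example of Section 3.3, learned squared distances grow like $\rho^{2\lambda}$ instead.

For inexact links we can drop the offsets and reach much longer distances. For $\varepsilon\le t\le\operatorname{diam}M$, define

$$\operatorname{err}(t)=\frac1t\Big(\operatorname*{mean}_{\rho_{ij}\le t}\big(\varepsilon|f_i-f_j|-\sqrt a\,\rho_{ij}\big)^2\Big)^{1/2}.$$

**Theorem 6** (Metric recovery).

1. *Let the link be inexact, so that $a>0$, and put $\ell=\varepsilon\,\delta^{-1/(2k)}$. Then, uniformly in $t$,*
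$$\operatorname{err}(t)\lesssim o(1)+\frac{\varepsilon\sqrt{\log n}}{t}+\frac t\ell .$$
2. *If $a=0$, then $\operatorname{err}(t)\to0$ whenever $t\gg\varepsilon\sqrt{\log n}$. That is, the rescaled embedding distances are negligible compared with the true ones.*

Part 1 gives recovery at all scales $\varepsilon\sqrt{\log n}\ll t\ll\ell$. For regular links, $\ell$ can be of constant order. We regard $\mathbb R^D$ as a subspace of a fixed separable Hilbert space $\mathcal H$.

**Corollary 7** (Isometric limit). *Let the link be regular, $\delta=O(\varepsilon^2)$ and $\varepsilon^2\log n\to0$. Then there are Lipschitz maps $F_n:M\to\mathcal H$, with $\|\nabla^2F_n\|_{L^2}\lesssim1$ and $dF_n$ an isometry almost everywhere, such that*

$$\frac1n\sum_i\Big|\frac{\varepsilon}{\sqrt a}f_i-F_n(x_i)\Big|^2\to0 .$$

For example, take $\varepsilon=(\log n)^{-k}$, $D\ge(\log n)^{2k}$, $m\ge n(\log n)^{4k+5}$ and $\gamma\le\varepsilon^2$. Then $\ell\asymp\varepsilon\log n$, and for $k=1$ the corollary applies.

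**Idea of the proof.** Let $P$ be the law of co-occurring pairs and $Q_f$ the law fitted by $f$. If $Q$ is any symmetric law with the same marginals as $P$, then

$$-\iint P\log Q_f=-\iint Q\log Q+\mathrm{KL}(Q\|Q_f)+\iint(Q-P)\,\langle f(x),f(y)\rangle . \tag{4}$$

We build $Q$ close to $q$ so that $Q-P$ is almost the positive operator $\alpha(\varepsilon\sqrt L)$, where $L$ is a Laplacian on $M$. An explicit wrinkled embedding shows that the last two terms of (4) are small at the optimum. The divergence term then fixes the local profile. The operator term suppresses all wavelengths between the wrinkles and $\ell$, so the local slope $\sqrt a$ persists up to $\ell$.

Identity (4) is a form of the Pythagorean identity of Csiszár (1975). Certifying optimality by a positive operator follows the stress matrices of Connelly (1982) and the Fourier bounds of Cohn and Elkies (2003).

## 5 Discussion

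Metric recovery does not require log co-occurrences to be squared distances. Wrinkles of arbitrarily long wavelength could destroy the metric, but the optimum uses them only if it matches every moment of the co-occurrence law. Any misfit therefore confines them to short wavelengths, and normalization then forces a linear part.

The results have limits. They concern the full softmax with tied vectors, smooth links, manifolds without boundary, growing $D$, and errors averaged over pairs. Some constraint such as tying is needed, since an invertible linear map of untied word vectors can be undone on the context vectors. Exact sub-Gaussian links are covered only at the range of Theorem 5. We do not determine which isometric immersion is selected in Corollary 7, or whether regularity is necessary there.

# Appendix

## A The optimal profile

### A.1 Proof of Lemma 2

**(1) Bounded frequencies.** First restrict to measures on $[0,N]$, and write $|\nu|$ for the total mass. The function $s\mapsto\int\kappa\Lambda_s$ is continuous and positive, and $\psi\le|\nu|\Lambda_0$. Hence

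$$\Phi\ge c_N\,\nu([0,N])-\tfrac d2\log|\nu|-O(1),\qquad c_N>0. \tag{5}$$

By Fatou's lemma, $\Phi$ is lower semicontinuous under weak convergence of $\nu$. So a minimizer $\nu_N$ exists.

Add $t\Lambda_s$ to $\psi$ and let $t\downarrow0$. Monotone convergence gives $\beta(s)\ge0$ on $[0,N]$. In particular, $\int qz_1^2\le\sigma^2:=\int\kappa z_1^2$, and so $\beta$ is continuous. Hölder's inequality gives $\int q^t<\infty$ for $t$ near 1. We may therefore differentiate $\Phi(t\psi)$ at $t=1$, which gives $\int\beta\,d\nu_N=0$. Thus (2) holds on $[0,N]$.

**(2) A bound independent of $N$.** View $\mu$ as a rotation-invariant measure on $\mathbb R^d$. Take $\xi_0\ne0$ in its support, and let $B$ be the ball of radius $1/(4\sigma)$ around $\xi_0$. Choose $\mu'\le\mu$ supported in $B$ with mass $\min(1,\mu(B))$. Put

$$v(z)=\int\cos(\xi\cdot z)\,\mu'(d\xi),\qquad q'=qe^{-v}.$$

The function $v$ is positive definite. So is $q'$, by the Lévy–Khintchine formula with the measure $\mu-\mu'$. Every term of $q=\sum_lq'v^l/l!$ therefore has a nonnegative Fourier transform. Keeping only $l=1$ gives

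$$\hat q(\xi_0)\ge\frac12\int\hat q'(\xi_0-\xi)\,\mu'(d\xi).$$

Since $|v|\le1$, we have $\hat q'(\xi)\ge e^{-1}-e\sigma^2|\xi|^2/2\ge\frac14$ for $|\xi|\le1/(4\sigma)$. Using (2),

$$\min(1,\mu(B))\le8\hat q(\xi_0)=8\hat\kappa(\xi_0).$$

As $\hat\kappa$ decays rapidly, there is $N_0$ such that each moment of $\nu_N$ on $(N_0,\infty)$ is bounded uniformly in $N$. Inequality (5) with $N_0$ in place of $N$, and comparison with a quadratic, then bound $|\nu_N|$. These bounds are locally uniform in $\kappa$.

**(3) The limit.** A subsequence of $\nu_N$ converges weakly to a measure $\nu$ with all moments. By lower semicontinuity, $\nu$ does at least as well as every compactly supported measure. Truncating a measure $\nu'$ at $N$ changes its screw function by at most $2|\nu'|/N^2$. So $\nu$ is a global minimizer, and the variations in step 1 give (2).

Conversely, suppose (2) holds. For any screw function $\psi'$ of finite loss, with measure $\nu'$ and density $q'$,

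$$\Phi(\psi')-\Phi(\psi)=\mathrm{KL}(q\|q')+\int\beta\,d\nu'\ge\mathrm{KL}(q\|q'). \tag{6}$$

This proves sufficiency and uniqueness. □

### A.2 Proof of Proposition 4

**Openness.** Let $h_i\to h$ with $h$ regular. By (6) and the optimality of $\psi_i$ for $\kappa_i$,

$$\mathrm{KL}(q\|q_i)\le\int(\kappa-\kappa_i)(\psi_i-\psi)\to0,$$

since the masses $|\nu_i|$ are bounded. So $q_i\to q$ in $L^1$. Fatou's lemma gives $\int q_iz_1^4>\int\kappa_iz_1^4$ for large $i$.

**Density.** First, a link is inexact if $\hat h$ has a zero. Indeed, if $\kappa=q$, then $\sqrt\kappa\propto e^{-\psi/2}$ is positive definite with exponential tails. Its Fourier transform is nonnegative and real analytic, so its self-convolution is strictly positive. Thus $\hat\kappa>0$. But $\hat\kappa=\Pi(\hat h)$, where $\Pi(y)=\sum_lw_ly^l$ and $\Pi(0)=0$.

Let $h_0\propto(1+r^2)^{-d}\exp(-\lambda\sqrt{1+r^2})$, with $\lambda>0$ so small that $h\lesssim h_0$. Mix $h$ with a small amount of $h_0$, and convolve with the uniform law on a small ball. After this arbitrarily small change, $h\asymp h_0$ and $\hat h$ has a zero. So $h$ is inexact. If $k=1$ we are done, so suppose $k\ge2$.

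Define a radial Schwartz function $g$ by $\hat g=\alpha/s^{2k-2}$. Then $\hat g\ge0$, and $\hat g\asymp s^4$ near zero. We claim $|g|\lesssim h_0$. Since $h_0*h_0\lesssim h_0$ and $q$ has Gaussian tails, $|q-\kappa|\lesssim h_0$. Any radial Schwartz function $v$ satisfies

$$v(r)=\int_r^\infty t^{1-d}\int_t^\infty\Delta v(y)\,y^{d-1}\,dy\,dt,$$

so $|\Delta v|\lesssim h_0$ implies $|v|\lesssim h_0$. Applying this $k-1$ times proves the claim.

Hence $h-tg$ is a link for small $t>0$. By the mean value theorem, its kernel $\kappa_t$ satisfies

$$\hat q-\hat\kappa_t=\hat g\,\big(s^{2k-2}+t\,\Pi'(y)\big)$$

for some $y$ between $\hat h-t\hat g$ and $\hat h$. The bracket is positive near $s=0$ because $\Pi'(1)\ge1$. It is positive elsewhere when $t$ is small. So the same $\psi$ satisfies (2) for $\kappa_t$, and the gap is now of order $s^4$. Thus $h-tg$ is regular. □

## B From the corpus to the manifold

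From now on $r=\rho(x,y)/\varepsilon$, and integrals over $M$ use Riemannian volume. A kernel is $O_*(t)$ if it is $O_N(t\varepsilon^{-d}(1+r)^{-N})$ for every $N$. The composition of an $O_*(t)$ kernel with an $O_*(t')$ kernel is $O_*(tt')$.

### B.1 Kernel estimates

Let $h_\varepsilon=\chi(\rho)\varepsilon^{-d}h(r)$, where the smooth cutoff $\chi$ equals 1 near zero and is supported below the injectivity radius. Let $P_1=c_\varepsilon\,p(x)p(y)h_\varepsilon(x,y)$ be normalized to a probability density, with marginal $\omega$. Let $P_l$ be the joint density at lag $l$ of the corresponding stationary chain. Put

$$P=\sum_lw_lP_l,\qquad W=\varepsilon^{-d}\sqrt{\omega(x)\omega(y)} .$$

Normal coordinates show that $\omega=c_\varepsilon p^2(1+O(\varepsilon^2))$. They also show that $\omega$ and $1/\omega$ are bounded in every $C^N$, uniformly in $\varepsilon$.

Let $L=-\omega^{-1}\operatorname{div}(\omega\nabla)$ on $L^2(\omega)$. For an even Schwartz function $g$, define the symmetric kernel $[g]$ by

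$$\langle f,g(\varepsilon\sqrt L)f'\rangle_{L^2(\omega)}=\iint[g](x,y)\,f(x)f'(y).$$

Its marginals are $g(0)\omega$.

**Lemma 8.** *We have $P=W\kappa(r)+O_*(\varepsilon^2)$. For radial Schwartz $u$, we have $[\hat u]=Wu(r)+O_*(\varepsilon^2)$. For bounded, rapidly decaying radial $u$, we have $\iint Wu(r)=\int_{\mathbb R^d}u+O(\varepsilon^2)$.*

*Proof.* In normal coordinates scaled by $\varepsilon$, the volume element is $\varepsilon^d(1+O(\varepsilon^2|z|^2))\,dz$. Distances are $\varepsilon|z-z'|(1+O(\varepsilon^2|z|^2+\varepsilon^2|z'|^2))$. So composing radial Schwartz kernels agrees with Euclidean convolution up to $O_*(\varepsilon^2)$. The kernel $P_l/\sqrt{\omega(x)\omega(y)}$ is the $l$-fold composition of a kernel $h_\varepsilon+O_*(\varepsilon^2)$. This proves the first claim. The third follows from the same volume estimate and $\sqrt{\omega(x)\omega(y)}=\frac12(\omega(x)+\omega(y))+O(\rho^2)$.

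For the second, conjugation by $\sqrt\omega$ turns $L$ into $H=-\Delta+V$, with $V$ bounded in every $C^N$. We use the Hadamard parametrix (Hörmander, 1985, Section 17.4). For $|t|$ below a fixed constant and any $N$, the kernel of $\cos(t\sqrt H)$ is a finite sum

$$\sum_lU_l(x,y)\,G_l(t,\rho)+O(|t|^N).$$

Here the $U_l$ are smooth, $U_0=1+O(\rho^2)$, and $G_l(t,\cdot)$ is the radial distribution on $\mathbb R^d$ with Fourier transform $(-\partial/\partial(s^2))^l\cos ts$.

Write $\hat u(\varepsilon\sqrt H)=\int\tilde u(t)\cos(\varepsilon t\sqrt H)\,dt$ with $\tilde u$ Schwartz. A smooth cutoff to small $|\varepsilon t|$ changes the multiplier by $O(\varepsilon^N(1+H)^{-N})$ for every $N$, and hence changes the kernel by less than any power of $\varepsilon$. Integrating the parametrix gives

$$\sum_l\varepsilon^{2l-d}\,U_l(x,y)\,u_l(r)+O(\varepsilon^N),$$

with $u_0=u$ and every $u_l$ Schwartz. The claim follows because $1+r\lesssim1/\varepsilon$. □

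We also use the two-sided Gaussian bounds for the heat kernel $\Gamma_t=[e^{-ts^2}]$ (Saloff-Coste, 1992). There are $c_0,c_1>0$ such that, for all $t>0$,

$$t^{-d/2}e^{-c_1r^2/t}\lesssim\varepsilon^d\,\Gamma_t\lesssim(t^{-d/2}+\varepsilon^d)\,e^{-c_0r^2/t}. \tag{7}$$

### B.2 Sampling

Define $\pi_i=\sum_jC_{ij}$ and

$$E_C(f)=\tfrac12\sum_{i,j}C_{ij}|f_i-f_j|^2,\qquad E_P(f)=\tfrac12\iint P\,|f(x)-f(y)|^2.$$

The next lemma combines a cell construction in the style of Calder and García Trillos (2022) with the effective resistance argument of Spielman and Srivastava (2011).

**Lemma 9.** *With probability tending to one, $M$ has a partition $V_1,\dots,V_n$ with $\operatorname{vol}V_i\asymp1/n$ and $\rho(\cdot,x_i)\le\eta\varepsilon$ on $V_i$, for which the following holds. Identify $f$ with the step function equal to $f_i$ on $V_i$, and put $\pi_i^\circ=\int_{V_i}\omega$. Then, for all $i$ and $f$,*

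$$\pi_i=(1+O(\eta))\,\pi_i^\circ,\qquad E_C(f)=(1+O(\eta))\,E_P(f).$$

*Proof.* By *cells at scale $t$* we mean the Voronoi cells of a maximal $t/2$-separated set. They have diameter at most $t$ and volume $\asymp t^d$.

Each cell at scale $\eta\varepsilon$ contains $\gtrsim\eta^{-2}\log n$ words in expectation. By Chernoff's bound, all counts are within a factor $1+O(\eta)$ of their means. Divide each cell among its words in pieces of equal $p$-mass. These pieces are the $V_i$.

Now repeat the construction of $P$, replacing $p$ by $p/(n\int_{V_i}p)$ on $V_i$, and $h_\varepsilon$ by $\varepsilon^{-d}h(\rho_{ij}/\varepsilon)$ on $V_i\times V_j$. The result $P'$ integrates over $V_i\times V_j$ to the conditional mean of $C_{ij}$ given the words. The two replacements are a factor $1+O(\eta)$ and an error $O_*(\eta)$. So $P'=P+O_*(\eta)$, and Chernoff's bound gives the claim on $\pi_i$.

Since $\kappa(0)>0$, there is $r_0>0$ with $P\gtrsim\varepsilon^{-d}$ for $r\le r_0$. Use cells $A$ at scale $r_0\varepsilon/2$, with means $\bar f_A$. Then

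$$\sum_A\int_A|f-\bar f_A|^2+\varepsilon^d\sum_{A,A'\text{ touching}}|\bar f_A-\bar f_{A'}|^2\lesssim E_P(f).$$

For $R\ge1$, two cells within distance $R\varepsilon$ are joined by a chain of $O(R)$ touching cells. Each link is used by $O(R^{2d})$ such pairs. Also, a fixed fraction of each $V_i$ lies in a single cell, and $\varepsilon^{-d}\le n$. Cauchy–Schwarz therefore gives

$$\varepsilon^{-d}\iint_{r\le R}|f(x)-f(y)|^2\lesssim R^{2d+1}E_P(f),\qquad |f_i-f_j|^2\lesssim n\Big(1+\frac{\rho_{ij}}\varepsilon\Big)^2E_P(f). \tag{8}$$

By the first bound, an $O_*(t)$ kernel has energy $O(t)E_P(f)$. So $E_{P'}=(1+O(\eta))E_P$.

It remains to compare $E_C$ with its mean $E_{P'}$, for which scalar $f$ suffice. Split the pairs at $\rho_{ij}=A_0\varepsilon\log n$, with $A_0$ a large constant.

By (8), the short pairs of one sentence contribute a nonnegative form that is $O(n\log^2n)E_P$. Its mean is at most $2E_P$. The matrix Bernstein inequality (Tropp, 2012) bounds the deviation of the average over sentences by $O\big((n\log^3n/m)^{1/2}\big)E_P$, with probability tending to one.

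The long pairs contribute at most $O\big(n\sum_{\rm long}C_{ij}(1+\rho_{ij}/\varepsilon)^2\big)E_P$. Steps have exponential tails, so this factor has mean at most $n^{-2}$. By Markov's inequality it is at most $1/n\le\eta$ with probability tending to one. □

We work on this event from now on.

### B.3 Transferring the objective

A *model density* for a step function $f$ is a probability density on $M\times M$ of the form

$$Q_f=\exp\big(\varphi(x)+\varphi(y)-\tfrac12|f(x)-f(y)|^2\big),$$

with $\varphi$ bounded. Let $\mathcal J(f)$ be the minimum of $-\iint P\log Q_f$ over model densities. Infima of $\mathcal J$ are over $\mathbb R^D$-valued step functions.

**Lemma 10.** *Every $\gamma$-minimizer satisfies $E_P(f)\lesssim\log n$ and $\mathcal J(f)\le\inf\mathcal J+O(\delta)$. The minimum defining $\mathcal J(f)$ is attained with $\varphi-\log\omega$ constant on each $V_i$.*

*Proof.* The matrix $K_{ij}=e^{-|f_i-f_j|^2/2}$ is positive semidefinite. As in the theory of Sinkhorn divergences (Feydy et al., 2019), set

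$$S_\pi(f)=\max\Big\{2\sum_i\pi_i\log(y_i/\pi_i):\ y\ge0,\ y^\top Ky\le1\Big\}.$$

The maximizer satisfies $y_i(Ky)_i=\pi_i$. We have $0\le S_\pi\le\log n$, because $y=\pi$ is feasible and every feasible $y$ has $\sum y_i^2\le1$.

Given biases $b$, put $y_i^2=\pi_ie^{b_i}/(Ke^b)_i$. The arithmetic–geometric mean inequality gives

$$y^\top Ky\le\sum_{i,j}\frac{\pi_i}{(Ke^b)_i}K_{ij}e^{b_j}=1.$$

The loss at $b$ equals $E_C-2\sum\pi_i\log(y_i/\pi_i)-\sum\pi_i\log\pi_i$. If $e^b$ is the maximizer above, then $y=e^b$. Hence

$$\mathcal L=E_C-S_\pi-\sum_i\pi_i\log\pi_i .$$

For a model density, put $y_i=\int_{V_i}e^\varphi$, so that $y^\top Ky=1$. Jensen's inequality on each $V_i$ gives

$$\mathcal J=E_P-S_{\pi^\circ}-2\int\omega\log\omega,$$

and its equality case gives the stated form of $\varphi$.

For feasible $y$ and $y'$, Cauchy–Schwarz gives $y^\top Ky'\le1$ and $(Ky')_i\le1$. By Jensen's inequality, $S_\pi\le-2\sum\pi_i\log(Ky')_i$, with equality at the maximizer. So $S_\pi$ is a minimum of linear functions of $\pi$ with nonnegative coefficients. Lemma 9 now gives $|S_\pi-S_{\pi^\circ}|\lesssim\eta\log n$.

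Thus $\mathcal L-\mathcal J$ is constant up to $O(\eta)(E_P(f)+\log n)$. Finally, if either loss at $f$ exceeds its value at $0$ by at most 1, then $E_P(f)\lesssim\log n$. The lemma follows. □

## C Proofs of metric recovery

By (2), $\Phi(\psi)=-\int q\log q$. Define

$$\mathcal J_*=d\log\varepsilon-\int\omega\log\omega+\Phi(\psi).$$

The density $q$ is Schwartz. Either it equals $\kappa$, or Theorem 3 and the moments of $\nu$ show that $\psi-ar^2/2$ is bounded with all its derivatives.

### C.1 A wrinkled embedding

**Lemma 11.** *We have $\inf\mathcal J\le\mathcal J_*+o(1)$. For inexact links, $\inf\mathcal J\le\mathcal J_*+O(\delta)$.*

*Proof.* First suppose that $a>0$ and $\mu$ is finite. By Nash (1956), there is a smooth isometric embedding $U:M\to\mathbb R^{D_0}$. It satisfies $|U(x)-U(y)|^2=\rho^2+O(\rho^4)$ and $|U(x)-U(y)|\gtrsim\rho$.

We add wrinkles in the spirit of the spirals of Nash (1954), using distance functions as phases. Fix $t_0$ below half the injectivity radius. Choose a smooth function $A(x,z)$, supported where $t_0/2<\rho(x,z)<t_0$, such that $A(x,z)^2dz$ is the image under $\exp_x$ of a rotation-invariant probability measure. A radial bump divided by the square root of the Jacobian of $\exp_x$ will do. Define

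$$v(x)=\big(A(x,z)\,e^{\mathrm i s\rho(x,z)/\varepsilon}\big)_{z,s}\in L^2(dz\otimes\mu),$$

viewed as a real Hilbert space. Then $|v(x)|^2=|\mu|$.

Suppose $\rho=\rho(x,y)\le t_0/4$. Let $o$ be the midpoint of $x$ and $y$, and let $\theta$ and $\theta_z$ be the directions from $o$ to $y$ and to $z$. Symmetric Taylor expansion gives

$$A(x,z)A(y,z)=A(o,z)^2+O(\rho^2),\qquad \rho(x,z)-\rho(y,z)=\rho\,\langle\theta,\theta_z\rangle+O(\rho^3),$$

the latter on the support of $A(o,\cdot)$. Under $A(o,z)^2dz$, the direction $\theta_z$ is uniform. Therefore

$$\langle v(x),v(y)\rangle=\int\Omega(sr)\,\mu(ds)+O(\varepsilon^2(1+r)^3).$$

For $\rho>t_0/4$ this estimate is trivial.

Let $f^\circ$ equal $(\sqrt a\,U(x_i)/\varepsilon,\ v(x_i))$ on $V_i$, and put $\psi^\circ=\frac12|f^\circ(x)-f^\circ(y)|^2$. Then

$$\psi^\circ=\psi(r)+O\big((\varepsilon^2+\eta)(1+r)^4\big),\qquad \min(\psi^\circ,\psi)\ge cr^2-O(1)$$

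for some $c>0$. By Lemma 8, the model density proportional to $We^{-\psi^\circ}$ has loss

$$-\iint P\log W+\iint P\psi^\circ+\log\iint We^{-\psi^\circ}=\mathcal J_*+O(\varepsilon^2+\eta). \tag{9}$$

To reach dimension $D$, apply a Gaussian random projection to $v$, into $D'=D-D_0$ coordinates. Each bounded quantity $y=\frac12|v(x_i)-v(x_j)|^2$ is multiplied by a $\chi^2_{D'}/D'$ variable. Its mean is unchanged, and the mean of its negative exponential is $(1+2y/D')^{-D'/2}\le e^{-y+y^2/D'}$. By Jensen's inequality, the expected value of (9) rises by at most $O(1/D)$. This proves the claim for inexact links.

In general, move the mass of $\nu$ on $[0,s]$ to $0$. This mass is positive because $\psi$ is unbounded. The new screw function $\psi_s$ has a positive linear part and a finite wrinkle measure. It satisfies $\psi_s\ge\psi$, and $\int\kappa\psi_s\to\int\kappa\psi$ as $s\to0$. So $\Phi(\psi_s)\to\Phi(\psi)$. Apply the construction to $\psi_s$, let $n\to\infty$, and then let $s\to0$. □

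### C.2 A matching lower bound

Since $\psi\lesssim r^2$, we can fix $\tau>0$ so small that

$$e^{-c_0r^2/(4\tau)}\lesssim q(r). \tag{10}$$

By (7), $\Gamma_\tau+\Gamma_{2\tau}\lesssim Wq$. Let $\mathfrak m$ be the spectral measure of $f$ for $\varepsilon\sqrt L$, so that $\int g\,d\mathfrak m=\iint[g]\,\langle f(x),f(y)\rangle$. Define

$$E_\tau(f)=\int e^{-\tau s^2}(1-e^{-\tau s^2})\,d\mathfrak m .$$

**Lemma 12.** *Let $Q_f$ attain $\mathcal J(f)$, and put $\mathsf e=\log(Q_f/Wq)$. If $\mathcal J(f)\le\mathcal J_*+G$ with $\varepsilon^2\le G\le1$, then*

$$\iint Wq\,|\mathsf e|\lesssim\sqrt G,\qquad \int\alpha\,d\mathfrak m\lesssim G,\qquad E_\tau(f)\lesssim1 .$$

*Proof.* By Lemma 8, $P+[\alpha]=Wq+O_*(\varepsilon^2)$. This kernel has marginals $\omega$, but it may be negative in the tails. We repair it by setting

$$Q=P+[\alpha]+A_1\varepsilon^2\sum_{l\ge2}l^{-3}(\Gamma_{l\tau}-\Gamma_\tau),$$

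which still has marginals $\omega$. Summing (7) gives $\sum_{l\ge2}l^{-3}\Gamma_{l\tau}\asymp\varepsilon^{-d}(1+r)^{-d-4}$. For a large constant $A_1$, this term dominates the $O_*(\varepsilon^2)$ error. So, for small $\varepsilon$,

$$Q\ge\tfrac12Wq,\qquad |Q-Wq|\lesssim\varepsilon^{2-d}(1+r)^{-d-4}. \tag{11}$$

Between $q$ and $Q/W$, the derivative of $y\log y$ is $O(1+r^2)$. Therefore (11) and Lemma 8 give

$$-\iint Q\log Q=-\iint Q\log W-\iint Wq\log q+O(\varepsilon^2)=\mathcal J_*+O(\varepsilon^2).$$

The function $\log Q_f$ equals $\langle f(x),f(y)\rangle$ plus functions of one variable. These integrate to zero against any kernel with zero marginals, which proves (4). Next, $e^{-\tau s^2}-e^{-l\tau s^2}\le l\,e^{-\tau s^2}(1-e^{-\tau s^2})$ and $\sum_{l\ge2}l^{-2}<1$. Writing $\mathsf K=\mathrm{KL}(Q\|Q_f)$, we deduce from (4) that

$$\mathsf K+\int\alpha\,d\mathfrak m\le G+O(\varepsilon^2)+A_1\varepsilon^2E_\tau(f). \tag{12}$$

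We now bound $E_\tau$ in terms of $\mathsf K$. By $\log y\le y-1$ and Pinsker's inequality,

$$\iint Q\,|\log(Q_f/Q)|\le\mathsf K+\|Q-Q_f\|_1\le\mathsf K+\sqrt{2\mathsf K}.$$

By (11), $Wq\,|\log(Q/Wq)|\le2|Q-Wq|$. Hence

$$\iint Wq\,|\mathsf e|\lesssim\mathsf K+\sqrt{\mathsf K}+\varepsilon^2. \tag{13}$$

The kernel $\Gamma_\tau-\Gamma_{2\tau}$ has zero marginals and is $O(Wq)$. So

$$E_\tau(f)=\iint(\Gamma_\tau-\Gamma_{2\tau})(\mathsf e+\log q)\lesssim1+\mathsf K .$$

Insert this in (12) and absorb the term $O(\varepsilon^2)\mathsf K$. Since $\alpha\ge0$, we get $\mathsf K\lesssim G$ and $\int\alpha\,d\mathfrak m\lesssim G$. The other two claims follow. □

By Lemmas 10 and 11, every $\gamma$-minimizer satisfies Lemma 12 with $G=o(1)$. For inexact links we may take $G\asymp\delta$.

### C.3 Proof of Theorem 5

By the form of $\varphi$ in Lemma 10, there are numbers $c_i$ such that, on $V_i\times V_j$ with $\rho_{ij}\le R\varepsilon$,

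$$\mathsf e=c_i+c_j+\psi(\rho_{ij}/\varepsilon)-\tfrac12|f_i-f_j|^2+O_R(\eta).$$

On these sets $Wq\gtrsim_R\varepsilon^{-d}$. Each has volume $\asymp n^{-2}$. Together they cover $\{r\le R-2\eta\}$, so there are $\gtrsim_Rn^2\varepsilon^d$ of them. The first bound of Lemma 12 shows that the mean in the theorem is $O_R(\sqrt G+\eta)$. □

### C.4 Proof of Theorem 6

For a function $g$ on $M$, define the increment $I_tg(x,\theta)=g(\exp_xt\theta)-g(x)$ on the unit tangent bundle. Below, $\|\cdot\|$ is the $L^2$ norm on $M$ or on this bundle. The geodesic flow preserves Liouville measure, so

$$\|I_tg\|\lesssim\|g\|,\qquad \|I_{|t\pm t'|}g\|\le\|I_tg\|+\|I_{t'}g\|,\qquad \|I_tg-t\,dg(\theta)\|\lesssim t^2\|\nabla^2g\|. \tag{14}$$

**(1) The local slope.** Let $u=e^{-\tau\varepsilon^2L/2}f$. Since $\Gamma_\tau=O_*(1)$, (8) and Lemma 10 give

$$\|f-u\|^2\lesssim\int(1-e^{-\tau s^2})\,d\mathfrak m\lesssim E_P(f)\lesssim\log n. \tag{15}$$

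Fix $R\ge1$ and let $y=\exp_x(R\varepsilon\theta)$. Put $\zeta_x=\Gamma_{\tau/2}(x,\cdot)/\omega(x)$, a probability density, and $\zeta=\zeta_y-\zeta_x$. Since $\int\zeta=0$,

$$|u(y)-u(x)|^2=\iint(\zeta\otimes\zeta)\log Q_f=\iint(\zeta\otimes\zeta)\,\mathsf e-\iint(\zeta\otimes\zeta)\,\psi . \tag{16}$$

By (7), $|\zeta(x')|\lesssim_R\varepsilon^{-d}\exp\big(-c_0\rho(x,x')^2/(\tau\varepsilon^2)\big)$. Integrate $|\zeta(x')\zeta(y')|$ over $(x,\theta)$, using the triangle inequality on half of the exponent. By (10), the result is $\lesssim_R(Wq)(x',y')$. So the term in (16) containing $\mathsf e$ has $L^1$ norm $O_R(\sqrt G)$.

Points drawn from $\zeta_x$ and $\zeta_y$ lie within $O(\varepsilon)$ of $x$ and $y$ in mean square. Also $\psi(r)=ar^2/2+o(r^2)$. Hence $-\iint(\zeta\otimes\zeta)\psi=aR^2+o(R^2)$ as $R\to\infty$, uniformly for small $\varepsilon$. Using $|A-B|^2\le|A^2-B^2|$ for $A,B\ge0$, we obtain

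$$\big\|\,|I_{R\varepsilon}u|/R-\sqrt a\,\big\|\le\epsilon(R)+O_R(G^{1/4}), \tag{17}$$

where $\epsilon(R)\downarrow0$ as $R\to\infty$. The constant in $O_R$ is locally bounded in $R$.

**(2) Longer distances.** Let the link be inexact. Let $g$ be the spectral projection of $f$ onto $\varepsilon\sqrt L\le s_0$, and put $F=\varepsilon g$. Comparing multipliers with that of $E_\tau$ gives

$$\|u-g\|^2+\int_{s\le s_0}s^2\,d\mathfrak m\lesssim E_\tau(f)\lesssim1. \tag{18}$$

Theorem 3 and Lemma 12 give $\int_{s\le s_0}s^{2k+2}\,d\mathfrak m\lesssim\delta$. By Hölder's inequality, $\int_{s\le s_0}s^4\,d\mathfrak m\lesssim\delta^{1/k}$. In other words, $\|\nabla F\|\lesssim1$ and $\|LF\|\lesssim1/\ell$. Since $\ell\le1$, Bochner's formula yields

$$\|\nabla^2F\|\lesssim1/\ell. \tag{19}$$

Combining (14), (17), (18) and (19),

$$\big\|\,|dF(\theta)|-\sqrt a\,\big\|\lesssim\epsilon(R)+O_R(\delta^{1/4})+\frac1R+\frac{R\varepsilon}\ell .$$

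Here $\varepsilon/\ell\to0$. Letting $n\to\infty$ and then $R\to\infty$ shows that the left side is $o(1)$. By (15) and (18), $\|\varepsilon f-F\|\lesssim\varepsilon\sqrt{\log n}$. Applying (14) again, for all $t'>0$,

$$\big\|\,\varepsilon|I_{t'}f|-\sqrt a\,t'\,\big\|\lesssim o(1)\,t'+\frac{t'^2}\ell+\varepsilon\sqrt{\log n}. \tag{20}$$

**(3) Back to words.** The sets $V_i\times V_j$ with $\rho_{ij}\le t$ number $\gtrsim n^2t^d$ and lie in $\{\rho\le2t\}$. On each of them $\rho=\rho_{ij}+O(\eta\varepsilon)$. Polar coordinates up to the cut locus have Jacobian $O(t'^{d-1})$. So

$$t^2\operatorname{err}(t)^2\lesssim\eta^2\varepsilon^2+t^{-d}\int_0^{2t}\big\|\,\varepsilon|I_{t'}f|-\sqrt a\,t'\,\big\|^2\,t'^{d-1}\,dt'. \tag{21}$$

Inserting (20) proves part 1.

Now let $a=0$. Every $t'>0$ is a signed sum of lengths in $[R\varepsilon,2R\varepsilon]$ whose total is at most $t'+2R\varepsilon$. By (14), (15) and (17),

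$$\varepsilon\|I_{t'}f\|\lesssim\big(\epsilon(R)+O_R(G^{1/4})\big)(t'+R\varepsilon)+\varepsilon\sqrt{\log n}.$$

Insert this in (21), let $n\to\infty$, and then let $R\to\infty$. This proves part 2. □

### C.5 Proof of Corollary 7

Here $\ell\asymp1$. The maps $\tilde F_n=F/\sqrt a$ from the preceding proof satisfy

$$\|\nabla^2\tilde F_n\|\lesssim1,\qquad \big\|\,|d\tilde F_n(\theta)|-1\,\big\|\to0,\qquad \|\varepsilon f/\sqrt a-\tilde F_n\|\to0 .$$

Center $\tilde F_n$ and expand it in eigenfunctions of the Laplace–Beltrami operator. Rotate $\mathcal H$ so that the $l$th coefficient lies in the span of the first $l$ basis vectors. The $H^2$ bound then shows that every subsequence has a further subsequence converging in $H^1$.

Each limit obeys the same Hessian bound and has an isometric differential almost everywhere. It is 1-Lipschitz, so on $V_i$ it is within $\eta\varepsilon$ of its value at $x_i$. These properties are preserved when the rigid motions are undone. The claim therefore holds along a subsequence of every subsequence, and hence along the whole sequence. □
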